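\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\e}{\mathrm{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\klin}{k_{\mathrm{lin}}}
\newcommand{\kloc}{k_{\mathrm{loc}}}
\newcommand{\kgl}{k_{\mathrm{gl}}}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\bf Limits of Global Stability of the Amplitude-Modulated\\ Impulsive Goodwin's Oscillator in 1-cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Impulsive Goodwin's Oscillator (IGO) is a third-order positive linear plant under pulse-modulated feedback. Proskurnikov and Medvedev proposed a local stability test for its 1-cycle that is linear in the slopes of the modulation functions. They also noted that a stable 1-cycle attracts almost all solutions in simulations. This paper determines how far the test can be strengthened to a global one. Under pure amplitude modulation, the linear bound, imposed on all slopes, guarantees global exponential stability if and only if the period is at least the unique root of an explicit equation. For every plant and period, the largest amplitude slope that guarantees global stability is found within a factor of $5/4$. The ratio of the local slope limit to the global one, maximized over the period, is asymptotic to $\sqrt R/4$ as $R\to\infty$, where $R$ is the fastest decay rate of the plant divided by the sum of the other two. For suitable plants, any finite number of stable cycles can coexist with a stable 1-cycle while all slopes stay below an arbitrarily small fraction of the linear bound. When amplitude and frequency are both modulated, the pointwise linear test does not guarantee global stability even for long periods.
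\end{abstract}

\section{INTRODUCTION}

A feedback that sustains a prescribed oscillation is useful only if the oscillation is reached from the states in which the plant actually starts. Drug dosing is a typical case. A therapy begins with no drug in the organism, far from the intended periodic regimen, and linearization says little about what happens next.

The Impulsive Goodwin's Oscillator (IGO) was introduced as a model of pulsatile hormone secretion~\cite{CMS} and is now also used to design dosing controllers~\cite{MPZ}. The desired regimen is its 1-cycle, a train of equal and equidistant impulses. Proskurnikov and Medvedev~\cite{PM} proposed to test local stability of the 1-cycle by one linear inequality in the modulation slopes. For short periods that inequality has to be supplemented, and a complete local criterion is given in~\cite{MPZ}.

Much less is known about global behavior. Referring to the simulations in~\cite{ZCM}, the authors of~\cite{PM} observe that a locally stable 1-cycle attracts almost all solutions. Coexisting attractors have been found in modified models, e.g., with a delay~\cite{ZMCM} or an additional continuous feedback~\cite{ZMP}. Global attractivity conditions were recently obtained for first-order plants~\cite{MP}.

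This paper asks whether the linear inequality yields global stability when it holds along the whole modulation characteristic, and by how much it must be tightened when it does not. For amplitude modulation, this is Kalman's problem for a sampled third-order plant. Kalman's conjecture is true for third-order systems in continuous time~\cite{Bar}, but fails already for second-order systems in discrete time~\cite{HCS}.

Two known tools are used: the O'Shea--Zames--Falb multipliers~\cite{OY,WB}, and the periodic counterexamples of Seiler and Carrasco~\cite{SC}, which realize the phase limitations of~\cite{ZCH}. These tools give a lower and an upper bound on the admissible slope, with no general guarantee that the bounds are close. The contribution here is to show that, for the whole IGO family, they coincide at long and at short periods and never differ by more than a factor of $5/4$.

The closest results of this kind concern the heavy-ball method, which is the second-order analog of the system below. Its period-three threshold is studied in~\cite{BS}, its cycles on roots of unity in~\cite{GTD,FHDA}, and the gap between cycles and convergence certificates in~\cite{PT,Her}. The IGO has, in addition, a third pole and a sampling zero. These make a Neimark--Sacker instability possible and govern the square-root law of Theorem~\ref{thm:gap}.

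Section~\ref{sec:igo} recalls the model. Section~\ref{sec:main} states and discusses the results, and Section~\ref{sec:ex} applies them to a dosing example. All proofs are in the Appendix.

\section{IMPULSIVE GOODWIN'S OSCILLATOR}\label{sec:igo}

The plant is $\dot x=Ax$, $y=Cx$, with nonnegative initial state and
\begin{equation}\label{eq:plant}
A=\begin{bmatrix}-a_1&0&0\\ g_1&-a_2&0\\0&g_2&-a_3\end{bmatrix},\qquad
B=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad C=\begin{bmatrix}0&0&1\end{bmatrix}.
\end{equation}
Throughout, $0<a_1<a_2<a_3$ and $g_1,g_2>0$.

\subsection*{Impulsive feedback}

At the firing time $t_n$, the state jumps by $F(y(t_n))B$, and the next firing is set to $t_{n+1}=t_n+\Phi(y(t_n))$. The amplitude modulation function $F$ is non-increasing and the frequency modulation function $\Phi$ is non-decreasing. Both are continuous and lie between positive constants. The states $X_n=x(t_n^-)$ obey~\cite{CMS}
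\[
X_{n+1}=Q(X_n),\qquad Q(\xi)\triangleq \e^{A\Phi(C\xi)}\big(\xi+F(C\xi)B\big).
\]
An $N$-cycle is an orbit of $Q$ of least period $N$. It is called stable if it is locally exponentially stable.

\subsection*{The 1-cycle and the linear inequality}

For $T>0$, denote
\[
E\triangleq\e^{AT},\qquad J\triangleq EB,\qquad W(z)\triangleq C(zI-E)^{-1}J .
\]
The 1-cycle with period $T$ and weight $\lambda$ is the fixed point $X=\lambda(I-E)^{-1}J$, where $F(y_0)=\lambda$ and $\Phi(y_0)=T$ at $y_0=\lambda W(1)$. The inequality of~\cite{PM} reads
\begin{equation}\label{eq:lin}
C(I+E)^{-1}\big(F'(y_0)J+\Phi'(y_0)AX\big)>-1 .
\end{equation}
Except in Proposition~\ref{pro:freq}, \emph{pure amplitude modulation} $\Phi\equiv T$ is assumed. The 1-cycle is then given by the unique root of $y=W(1)F(y)$, and \eqref{eq:lin} becomes
\[
|F'(y_0)|<\klin\triangleq\frac1{C(I+E)^{-1}J}.
\]

\section{GLOBAL STABILITY OF 1-CYCLE}\label{sec:main}

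Let $\mathcal F_k$ be the set of amplitude modulation functions with Lipschitz constant at most $k$.

\begin{definition}
The \emph{local limit} $\kloc$ is the supremum of those $k$ for which the matrix $E-k'JC$ is Schur stable for all $k'\in[0,k]$. The \emph{global limit} $\kgl$ is the supremum of those $k$ for which the fixed point of $Q$ is globally exponentially stable for every $F\in\mathcal F_k$.
\end{definition}

The Jacobian at the fixed point is $E+F'(y_0)JC$, so $\kgl\le\kloc\le\klin$.

\subsection*{Insufficiency of the local conditions}

Let $\omega_c$ be the smallest $\omega\in(0,\pi]$ at which $W(\e^{i\omega})$ is real. With $v=2\cos\omega$, introduce
\begin{equation}\label{eq:gamma}
\gamma(\omega)\triangleq-\re W(\e^{i\omega})+\cot\frac\omega2\,\im W(\e^{i\omega})
=C(I-vE+E^2)^{-1}\big(E-(1+v)I\big)J .
\end{equation}
Then $\gamma(\pi)=1/\klin$ and, by Lemma~\ref{lem:local} below, $\gamma(\omega_c)=1/\kloc$. The linear inequality is thus the member $N=2$ of the sequence $k\gamma(2\pi/N)<1$. Violating a member with $2\pi/N\le\omega_c$ has the following effect.

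\begin{proposition}\label{pro:cycles}
Let $k>0$ and let $N\ge2$ be an integer with $2\pi/N\le\omega_c$ and $k\gamma(2\pi/N)>1$. For all $\lambda>0$, $k_0\in[0,k]$ and $m\in\mathbb N$, there is a smooth $F\in\mathcal F_k$ with $F(y_0)=\lambda$ and $F'(y_0)=-k_0$ for which the IGO has $m$ distinct stable $N$-cycles.
\end{proposition}

A single cycle is supplied by the construction of~\cite{SC}. The proof makes it stable and nests copies of it around the prescribed 1-cycle.

\subsection*{Main results: the global slope limit}

The first theorem shows that the member $N=3$ alone decides whether the linear inequality is a global criterion.

\begin{theorem}\label{thm:exact}
For every plant \eqref{eq:plant}, the function
\[
\Theta(T)\triangleq\gamma(\pi)-\gamma(2\pi/3)=C(I+E)^{-1}(I+E+E^2)^{-1}J
\]
has exactly one positive root $T_*$, and
\[
\kgl=\klin\iff\Theta(T)\ge0\iff T\ge T_* .
\]
For all $T<T_*$ sufficiently close to $T_*$, one has $\kgl<\kloc=\klin$.
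\end{theorem}

To cover all periods, let $\Omega$ consist of $\omega_c$ and all numbers $2\pi/N\le\omega_c$ with integer $N\ge2$. Define $\underline k$ and $\overline k$ by
\[
1/\underline k\triangleq\max_{0<\omega\le\omega_c}\gamma(\omega),\qquad
1/\overline k\triangleq\max_{\omega\in\Omega}\gamma(\omega).
\]
Both maxima exist because $\gamma$ is negative near zero and positive at $\omega_c$.

\begin{theorem}\label{thm:bounds}
For every plant \eqref{eq:plant} and every $T>0$,
\[
\underline k\le\kgl\le\overline k\le\tfrac54\,\underline k .
\]
For a fixed plant and all sufficiently small $T$, one has $\underline k=\kgl=\kloc$.
\end{theorem}

Hence $\kgl=\kloc$ at short and at long periods, while every plant has an interval of periods where $\kgl<\kloc$. The next theorem gives the size of the loss.

\begin{theorem}\label{thm:gap}
Let $R\triangleq a_3/(a_1+a_2)$. Along any sequence of plants with $R\to\infty$,
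\[
\sup_{T>0}\frac{\kloc}{\kgl}=\Big(\frac14+o(1)\Big)\sqrt R .
\]
Furthermore, for all $\delta\in(0,1)$ and $m\in\mathbb N$, there are a plant and a period with $\kloc=\klin$, and a smooth $F$ with $|F'|\le\delta\klin$ everywhere, such that the stable 1-cycle coexists with $m$ other stable cycles.
\end{theorem}

The restriction to amplitude modulation in Theorem~\ref{thm:exact} cannot simply be dropped. Say that \eqref{eq:lin} \emph{holds at $y$} if it holds with $y$, $\Phi(y)$, $F(y)$ in place of $y_0$, $T$, $\lambda$, including in the formulas for $E$, $J$ and $X$.

\begin{proposition}\label{pro:freq}
For every plant, every $T\ge T_*$ and every $\lambda>0$, there are smooth modulation functions $F,\Phi$ such that \eqref{eq:lin} holds at every $y\ge0$, the 1-cycle has the parameters $\lambda,T$ and is stable, and the IGO also has a stable 2-cycle.
\end{proposition}

\subsection*{Discussion}

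First, Theorem~\ref{thm:exact} gives a design rule. The sign of $\Theta$ depends only on the plant and the period. If $\Theta\ge0$ and $\Phi\equiv T$, every saturated affine $F$ whose slope satisfies \eqref{eq:lin} stabilizes the 1-cycle globally, whatever its saturation levels.

Second, neither a delay nor an exogenous signal is needed for multistability. By Theorem~\ref{thm:gap}, no safety factor in \eqref{eq:lin} excludes it for all plants. The loss is largest when two compartments are slow and one is fast relative to the period. These are worst-case statements over $\mathcal F_k$, so they do not contradict simulations with particular functions $F$.

Third, \cite[Theorem~1]{PM} is stated without a restriction on $T$, but Lemma~\ref{lem:local} shows that $\kloc<\klin$ for small $T$. The additional inequalities in~\cite{MPZ} cover this case. The proofs below use neither of these two results.

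\section{NUMERICAL EXAMPLE}\label{sec:ex}

The atracurium model in~\cite{PM} has $(a_1,a_2,a_3)=0.0374\,(1,4,10)$, $g_1=0.0374$ and $g_2=0.0560$. For a rational function $\varphi$ and $p=\e^{-a_1T}$,
\[
C\varphi(E)B=\frac{g_1g_2}{54a_1^2}\big(2\varphi(p)-3\varphi(p^4)+\varphi(p^{10})\big),
\]
which gives $T_*\approx11.0$. The period $T=20$ used in~\cite{PM} exceeds $T_*$, so $\kgl=\klin\approx72.2$.\footnote{Here $C(I+E)^{-1}J\approx0.0139$. The coefficient $0.0454$ printed in the example of~\cite{PM} equals $C(I-E)^{-1}J$.} With a constant interdose interval, any dose characteristic with a smaller Lipschitz constant brings the model to its 1-cycle from every initial state.

For $T=9$, the linear inequality is still locally exact, with $\kloc=\klin\approx146$. Theorem~\ref{thm:bounds} gives $116<\kgl<118$, and the upper bound comes from $N=3$. A stable 3-cycle can therefore occur with slopes not exceeding $81\%$ of the linear bound.

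\section{CONCLUSIONS}

For the third-order amplitude-modulated IGO, the periods at which the linear inequality is a global stability criterion are characterized exactly. At all other periods, the global slope limit is determined within a factor of $5/4$, and it can be an arbitrarily small fraction of the local one. The constant $5/4$ is not claimed to be optimal, and whether $\kgl=\overline k$ always holds is left open. So is the corresponding problem for pure frequency modulation.

\section*{APPENDIX: Proofs}

Let $p_j=\e^{-a_jT}$, and let $\sigma_1,\sigma_2,\sigma_3$ be the elementary symmetric functions of $p_1,p_2,p_3$. Put
\[
h(t)\triangleq C\e^{At}B,\quad b\triangleq h(T),\quad d(z)\triangleq\prod_j(z-p_j),\quad
\Delta\triangleq\prod_{j<l}(1-p_jp_l)=1-\sigma_2+\sigma_1\sigma_3-\sigma_3^2 .
\]

\begin{lemma}\label{lem:zero}
One has $W(z)=bz(z+\nu)/d(z)$, where $b>0$, $p_3<\nu<p_1$, and $\nu$ decreases with $T$.
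\end{lemma}

\begin{proof}
Multiply $W(z)=\sum_{n\ge1}h(nT)z^{-n}$ by $d(z)$ and use the Cayley--Hamilton theorem with $h(0)=0$. This gives the formula with $\nu=\tilde h(T)/h(T)$, where $\tilde h(t)=\e^{-(a_1+a_2+a_3)t}h(-t)$.

Both $h$ and $\tilde h$ have value $0$, first derivative $0$ and second derivative $g_1g_2$ at $t=0$. Hence, on $t\ge0$, each is $g_1g_2$ times a convolution of three exponentials. The decay rates are $a_j$ for $h$ and $a_j+a_{j+1}$ for $\tilde h$, where $a_4\triangleq a_1$. Comparing the rates gives $\e^{-a_3T}h(T)<\tilde h(T)<\e^{-a_1T}h(T)$.

The ratio of the Laplace transforms of $h$ and $\tilde h$ is $\prod_j\big(1+a_{j+1}/(s+a_j)\big)$. Thus $h=\tilde h+r*\tilde h$ for a positive function $r$, and
\[
\frac1\nu=1+\int_0^Tr(t)\frac{\tilde h(T-t)}{\tilde h(T)}\,dt .
\]
As a convolution of log-concave functions, $\tilde h$ is log-concave. The integrand is therefore non-decreasing in $T$.
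\end{proof}

From now on, $z=\e^{i\omega}$ with $\omega\in[0,\pi]$, and $\tau\triangleq\sigma_1-\sigma_3-v$. The variable $\tau$ increases with $\omega$, starting from
\begin{equation}\label{eq:tau0}
\tau|_{\omega=0}=-(1-p_1)(1-p_2)-(1-p_3)(1-p_1p_2)<0 .
\end{equation}
Since $v=z+z^{-1}$, expansion gives $d(z)=-z[(z-\sigma_3)\tau+\Delta]$. Consequently,
\begin{equation}\label{eq:W}
W=-\frac{b(z+\nu)}{(z-\sigma_3)\tau+\Delta},\qquad
\gamma=\frac{bU}{G},\qquad \im W=-\frac{bV\sin\omega}{G},
\end{equation}
where $G,U,V$ are the following polynomials in $v$, of degrees $3,2,1$:
\begin{align*}
G&\triangleq\prod_j(1+p_j^2-p_jv)=|z-\sigma_3|^2\tau^2+\Delta(v-2\sigma_3)\tau+\Delta^2,\\
U&\triangleq\big[1+\sigma_3+\nu(1-\sigma_3+v)\big]\tau-(1-\nu)\Delta,\\
V&\triangleq\Delta-(\nu+\sigma_3)\tau .
\end{align*}
For $|v|\le2$, the square bracket in $U$ lies in $(0,4]$, so $\gamma<0$ whenever $\tau\le0$. Given a slope $k$, write $K=bk$ and
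\[
f\triangleq G-KU=G(1-k\gamma).
\]
By \eqref{eq:gamma} and \eqref{eq:W},
\begin{equation}\label{eq:key}
G\,(1+kW)=f-KV(1+z).
\end{equation}
Finally, note the value of $\klin=-1/W(-1)$ and define $k_c$:
\begin{equation}\label{eq:ks}
b\klin=\frac{1+\sigma_1+\sigma_2+\sigma_3}{1-\nu},\qquad bk_c\triangleq\frac{\Delta}{\nu+\sigma_3}.
\end{equation}

\begin{lemma}\label{lem:local}
One has $\kloc=\min(\klin,k_c)$ and $W(\e^{i\omega_c})=-1/\kloc$. The conditions $\omega\le\omega_c$, $V\ge0$ and $\tau\le bk_c$ are equivalent. The modulus $|W|$ strictly decreases in $\omega$, so $\kloc=\klin$ if and only if $\omega_c=\pi$.
\end{lemma}

\begin{proof}
The characteristic polynomial of $E-kJC$ is $\chi(\zeta)=d(\zeta)+K\zeta(\zeta+\nu)$, and $\chi(1)>0$. The remaining Jury conditions are $\chi(-1)<0$ and
\[
|\sigma_2-\sigma_1\sigma_3+K(\nu+\sigma_3)|<1-\sigma_3^2 .
\]
Since $\sigma_2>\sigma_1\sigma_3$, they amount to $k<\klin$ and $k<k_c$.

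The stated equivalence follows from \eqref{eq:tau0} and \eqref{eq:W}, and the monotonicity of $|W|$ follows from Lemma~\ref{lem:zero}. If $\omega_c<\pi$, then $\tau=bk_c$ at $\omega_c$, so $W=-1/k_c$ there, and $k_c<\klin$ by monotonicity. If $\omega_c=\pi$, then at this point $W=-1/\klin$ and
\[
(1-\nu)b\klin=(1+\sigma_3)\tau-\Delta\le(1-\nu)bk_c .\qedhere
\]
\end{proof}

The next lemma is a form of the multiplier criterion of~\cite{OY,WB}. A proof is included to cover the non-strict inequality and the exponential rate.

\begin{lemma}\label{lem:mult}
Let $M(z)=m_0+\sum_{j\ne0}m_j(1-z^{-j})$ be a finite sum with all $m_j\ge0$ and $m_0+m_1>0$. If $k_1>0$ and $\re[M(1+k_1W)]\ge0$ on the unit circle, then $\kgl\ge k_1$.
\end{lemma}

\begin{proof}
Let $0<k<k_1$, $F\in\mathcal F_k$ and $H=1/k+W$. Then $\re(MH)\ge(1/k-1/k_1)\re M\ge0$. The last inequality is strict except possibly at $z=1$, where $H>0$. After a slight increase of $m_0$, one therefore has $\re(MH)\ge\delta>0$ on the circle.

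Along a solution, put $\xi_n=X_n-X$. For $0\le n\le L$, let $u_n=\lambda-F(CX_n)$ and $w_n=C\xi_n-u_n/k$, so that $\xi_{n+1}=E\xi_n-Ju_n$. Set $u_n=w_n=0$ for all other integers $n$. Both $u_n$ and $w_n$ are given by non-decreasing functions of $C\xi_n$ that vanish at zero. Hence $\sum u_nw_n\ge0$, and $\sum u_n(w_n-w_{n-j})\ge0$ by the rearrangement inequality. Viewing $M$ and $H$ as convolution operators on $\ell^2(\mathbb Z)$, this gives $\langle u,Mw\rangle\ge0$.

On the other hand, $w=-Hu+r$, where
\[
r_n=CE^n\xi_0\,\mathbf 1_{n\ge0}-CE^{n-L-1}\xi_{L+1}\,\mathbf 1_{n>L}.
\]
Thus $\delta\|u\|^2\le\langle u,Mr\rangle$, and $\|u\|\le c(|\xi_0|+|\xi_{L+1}|)$ with $c$ independent of $L$ and of the solution. The solution is bounded because $F$ is. So the untruncated input is square summable, and $\xi_n\to0$. Letting $L\to\infty$ yields $\sum_n|\xi_n|^2\le c'|\xi_0|^2$. Applied to every tail of the solution, this gives global exponential stability.
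\end{proof}

\subsection*{The proof of Proposition~\ref{pro:cycles}}

Let $\omega=2\pi/N$. The assumptions give $\im W\le0$ and $\gamma>1/k$, so $-1/k-W(\e^{i\omega})=\rho\e^{i\psi}$ with $\rho>0$ and $0\le\psi<\omega/2$. Choose $\alpha>0$ with $\alpha+\psi<\omega/2$. The sequences
\[
u_n=\cos(n\omega+\alpha),\qquad \eta_n=u_n/k+\rho\cos(n\omega+\alpha+\psi)
\]
form a periodic input--output pair of the system $\xi_{n+1}=E\xi_n-Ju_n$, $\eta_n=C\xi_n$.

For $\beta\in(0,\omega/2)$, the $N$ numbers $\cos(n\omega+\beta)$ are distinct, so their order does not depend on $\beta$. Therefore every chord of the planar set $S=\{(\eta_n,u_n)\}$ has slope in $(0,k)$. Call a finite set with this property \emph{admissible}.

The numbers $\eta_n+W(1)u_n$ are samples of a nonzero sinusoid and sum to zero. Choose $\alpha$ so that none of them vanishes. Join the points of $S$ in increasing order. The resulting polygonal line crosses the line $\eta=-W(1)u$ inside one of its segments. Points of the latter line are constant input--output pairs, so $S$ may be translated to put the crossing at the origin. Then $0\notin S$ and $S\cup\{0\}$ is admissible. It follows that
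\[
\{0\}\cup\varepsilon S\cup\varepsilon^2S\cup\dots\cup\varepsilon^mS
\]
is a disjoint union and is admissible for small $\varepsilon>0$.

Since the chord slopes lie strictly between $0$ and $k$, this set lies on the graph of a smooth function $\phi$ with $0\le\phi'\le k$ and $\phi'(0)=k_0$. Moreover, $\phi$ can be taken constant near each nonzero point and beyond the two extreme points. Put $F(y)=\lambda-\phi(y-y_0)$. For small $\varepsilon$, one has $F\in\mathcal F_k$, and each set $\varepsilon^jS$ gives an $N$-cycle with positive states. The Jacobian of $Q$ equals $E$ at every point of these cycles, so they are stable. \qed

\subsection*{The proof of Theorem~\ref{thm:bounds}}

The bound $\kgl\le\overline k$ follows from $\kgl\le\kloc$ and Proposition~\ref{pro:cycles}.

\emph{Step 1: $\kgl\ge\underline k$.} Let $0<k<\underline k$, so that $k<\kloc$ and $f>0$ for $\omega\le\omega_c$. For $\theta\in[0,1)$, identity \eqref{eq:key} gives
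\[
\Psi_\theta\triangleq G\re\big[(1-\theta z^{-1})(1+kW)\big]=(1-\theta v/2)f-K(1-\theta)(1+v/2)V .
\]
At $\omega=0$ and at $\omega=\omega_c$, the number $1+kW$ is real and positive, so $\Psi_\theta>0$ there. For $0<\omega\le\omega_c$, the ratio $\Psi_\theta/(1-\theta v/2)$ is non-decreasing in $\theta$ and tends to $f>0$ as $\theta\to1$. By compactness, $\Psi_\theta>0$ on $[0,\omega_c]$ for some $\theta<1$.

Take the smallest $\theta\ge0$ for which $\Psi_\theta\ge0$ on $[0,\omega_c]$. If $\theta=0$, the inequality extends to $[\omega_c,\pi]$, where $k|W|<1$.

If $\theta>0$, minimality forces a zero in $(0,\omega_c)$, which is a multiple root of $\Psi_\theta$ as a polynomial in $v$. This polynomial has degree four and leading coefficient $\theta\sigma_3/2>0$. It is positive at $v=2$. It is negative at $v=2/\theta$, because $V$ increases with $v$. So its two remaining roots lie in $(2,\infty)$, and $\Psi_\theta\ge0$ for all $v\in[-2,2]$.

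In both cases, Lemma~\ref{lem:mult} with $M=1-\theta z^{-1}$ gives $\kgl\ge k$.

\emph{Step 2: $\overline k\le\frac54\underline k$.} Now take $k=\overline k$, so that $f\ge0$ on $\Omega$. It suffices to show that $f\ge-G/4$ on $(0,\omega_c]$. Any $\omega\notin\Omega$ in this interval lies between two points of $\Omega$,
\[
\omega_-=2\pi/(N+1),\qquad\omega_+=\min(2\pi/N,\omega_c),\qquad N\ge2 .
\]
Let $\tau_\pm$ be the corresponding values of $\tau$. The second divided difference of $f$, regarded as a cubic in $\tau$, is
\[
f[\tau_-,\tau,\tau_+]=|z-\sigma_3|^2+\sigma_3(\tau_-+\tau_+)+K\nu-\Delta\le|z-\sigma_3|^2+\sigma_3bk_c ,
\]
because $K$ and $\tau_\pm$ do not exceed $bk_c$. Since $\nu>p_3$ and $\Delta<1$, one has $\sigma_3bk_c<p_1p_2/(1+p_1p_2)$. Linear interpolation at $\tau_\pm$ therefore gives $f\ge-\ell\,\Pi$, where
\[
\ell\triangleq|z-\sigma_3|^2+\min(\tfrac12,p_1^2),\qquad\Pi\triangleq(\tau-\tau_-)(\tau_+-\tau).
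\]

If $N\le3$, then $\tau_+-\tau_-\le1$, so $\Pi\le1/4$. Also $v\le0$, so $|z-p|$ is at least $1$ and increases in $p\ge0$. Hence $G\ge(1+p_1^2)|z-\sigma_3|^2\ge\ell$.

If $N\ge4$, then $\omega_-\le2\pi/5$ and $\omega_+\le\frac54\omega_-\le\pi/2$. Concavity of the sine gives $\sin\omega_+\le\frac54\sin\omega$ and $\omega_-\le\frac43\sin\omega$. Furthermore,
\[
\omega_+-\omega_-\le\frac{5\omega_-^2}{8\pi}\le\frac{\omega_-^2}5\le\frac{16}{45}\sin^2\omega .
\]
By the mean value theorem,
\[
\Pi\le4(\omega-\omega_-)(\omega_+-\omega)\sin\omega\sin\omega_+\le\tfrac54(\omega_+-\omega_-)^2\sin^2\omega\le\tfrac16\sin^6\omega .
\]
Put $\mu=\max(1,|z-p_3|^2)$. Convexity of $|z-p|^2$ in $p$ and $0<\sigma_3<p_3$ give $\ell\le\frac32\mu$. The bounds $|z-p_j|\ge\sin\omega$ give $G\ge\mu\sin^6\omega$.

Thus $\ell\,\Pi\le G/4$ in both cases.

\emph{Step 3: short periods.} As $T\to0$, one has $\nu,\sigma_3\to1$, $bk_c\to0$ and $\sigma_1-\sigma_3\to2$. Hence $\omega_c\to0$, and $\kloc=k_c$ for small $T$. For $k=k_c$, substituting $\Delta=K(\nu+\sigma_3)$ gives
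\[
f=(K-\tau)\big[K(\nu+\sigma_3)(1+\sigma_3)-|z-\sigma_3|^2\tau\big].
\]
On $[0,\omega_c]$, one has $\tau\le K$, and $|z-\sigma_3|\to0$ uniformly. So $f\ge0$ there for small $T$, which means $\underline k=\kloc$. \qed

\subsection*{The proof of Theorem~\ref{thm:exact}}

Take $k=\klin$ and put $q\triangleq\sigma_2+\sigma_3+K\nu$. By \eqref{eq:ks}, $K=1+\sigma_1+q$. Let $s=1+v\in[-1,3]$. Substituting these expressions for $K$ and $K\nu$ gives
\[
f=(1+s)P_0,\qquad KV=P_0+P_1,
\]
where $P_0=\alpha_0+\alpha_1s-\sigma_3s^2$, $P_1=\beta_0-\beta_1s+\sigma_3s^2$, and
\begin{align*}
\alpha_0&=1-\sigma_2-\sigma_3(1+\sigma_1+\sigma_2)-q(1+\sigma_1-\sigma_3),&
\alpha_1&=q+\sigma_3(3+\sigma_1),\\
\beta_0&=q+\sigma_1+(1-q)(\sigma_2+\sigma_3)+\sigma_1\sigma_3-\sigma_3^2,&
\beta_1&=\sigma_2+(3-q)\sigma_3 .
\end{align*}

\emph{Step 1: the critical period.} The value $s=0$ corresponds to $\omega=2\pi/3$, where $\alpha_0=f=G\klin\Theta$. So $\alpha_0$ and $\Theta$ have the same sign. The positive quantities $\sigma_j$ and $\sigma_1-\sigma_3$ strictly decrease with $T$. By Lemma~\ref{lem:zero} and \eqref{eq:ks}, so does $q$. Hence $\alpha_0$ strictly increases with $T$. It tends to $-\infty$ as $T\to0$ and to $1$ as $T\to\infty$. This proves that $T_*$ exists and is unique, and that $\Theta\ge0$ exactly for $T\ge T_*$.

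\emph{Step 2: necessity.} Let $\Theta<0$. If $\omega_c<\pi$, then $\kgl\le\kloc<\klin$. If $\omega_c=\pi$, then $2\pi/3\in\Omega$ and $\kgl\le1/\gamma(2\pi/3)<\klin$.

At $\omega=\pi$, the formulas above give
\[
KV=(1+\sigma_1+\sigma_2+\sigma_3)(1-\sigma_3-q).
\]
Since $1-\sigma_3-q>\alpha_0$, this is positive at $T=T_*$ and hence for nearby $T$. For such $T$, Lemma~\ref{lem:local} gives $\kloc=\klin$, which proves the last assertion of the theorem.

\emph{Step 3: sufficiency.} Let $\alpha_0\ge0$. Then $\sigma_2<q<1$. The elementary inequalities
\[
\sigma_2\ge3\sigma_3,\qquad\sigma_2^2\ge3\sigma_1\sigma_3,\qquad\sigma_1\sigma_2\ge9\sigma_3
\]
will be used. The last one gives $\sigma_1>9\sigma_3$, so
\[
\beta_0-\alpha_1=\sigma_1+(1-q)(\sigma_2+\sigma_3)-3\sigma_3-\sigma_3^2>0 .
\]
Thus $\theta\triangleq\alpha_1/\beta_0$ lies in $(0,1)$. Consider the non-causal multiplier
\[
M(z)=(1-\theta)(1-z^{-1})+\theta(1-z^2).
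\]
One has $\re[(1-z^{-1})(1+z)]=0$ and $\re[(1-z^2)(1+z)]=2s\sin^2\omega$. So \eqref{eq:key} yields
\[
G\re[M(1+kW)]=2\sin^2\omega\,(P_0-\theta sP_1)
=2\sin^2\omega\,\Big(\alpha_0+s^2\big[\theta(\beta_1-\sigma_3s)-\sigma_3\big]\Big).
\]
Since $s\le3$, this is nonnegative provided that $\alpha_1(\sigma_2-q\sigma_3)\ge\sigma_3\beta_0$. To verify the latter, note that
\[
\frac{q\sigma_2}{\sigma_3}\ge2q+\frac{\sigma_2^2}{3\sigma_3}\ge2q+\sigma_1,\qquad
\sigma_2-q\sigma_3\ge\tfrac23\sigma_2\ge2\sigma_3 .
\]
Therefore
\[
\frac{\alpha_1(\sigma_2-q\sigma_3)}{\sigma_3}
=\frac{q\sigma_2}{\sigma_3}-q^2+(3+\sigma_1)(\sigma_2-q\sigma_3)
\ge q+\sigma_1+2\sigma_2+2\sigma_1\sigma_3\ge\beta_0 .
\]
Lemma~\ref{lem:mult} gives $\kgl\ge\klin$. \qed

\subsection*{The proof of Theorem~\ref{thm:gap}}

Put $\varepsilon=(a_1+a_2)T$ and $\tau=x\Delta$. The condition $\omega\le\omega_c$ becomes $x\le1/(\nu+\sigma_3)$, and
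\begin{equation}\label{eq:scaled}
\frac{\Delta\gamma}{b}=\frac{\big[1+\sigma_3+\nu(1-\sigma_3+v)\big]x-1+\nu}{|1-\sigma_3x+xz|^2}.
\end{equation}
The numerator is negative for $x\le0$ and at most $4x$ for $x>0$.

\emph{Step 1: where the ratio can be large.} Let $\omega\le\omega_c$ and $x>0$. Since $\nu>\sigma_3$, one has $1-\sigma_3x\ge1/2$. If $\omega\le\pi/2$, the denominator in \eqref{eq:scaled} is at least $1/4+x^2\ge x$. If $\omega\ge\pi/2$, then $\gamma\le|W|\le2b$. Hence $b\underline k\ge\Delta/4$, and \eqref{eq:ks} gives
\[
\frac{\kloc}{\kgl}\le\min\Big(\frac4\nu,\frac{32}{(1-\nu)\Delta}\Big).
\]
If the ratio tends to infinity along a sequence of plants and periods, then $\nu\to0$ and $\Delta\to0$. As $p_3<\nu$, this forces
\begin{equation}\label{eq:regime}
\varepsilon\to0,\qquad a_3T=R\varepsilon\to\infty .
\end{equation}

\emph{Step 2: asymptotics under \eqref{eq:regime}.} Here $\Delta\sim\varepsilon$. The convolutions in the proof of Lemma~\ref{lem:zero} give
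\[
\nu\sim\frac{\int_0^Tt\,\e^{-a_3t}dt}{\int_0^T(T-t)\e^{-a_3t}dt}\sim\frac1{a_3T},\qquad\sigma_3=o(\nu).
\]
Thus $b\klin\to4$ and $bk_c\sim R\varepsilon^2$.

By \eqref{eq:tau0}, $2-v=(1+x+o(1))\varepsilon$ uniformly for bounded $x\ge0$. So $z\to1$, and \eqref{eq:scaled} converges to $(x-1)/(1+x)^2$ uniformly for such $x$. For large $x$, expression \eqref{eq:scaled} is uniformly $O(1/x)$. The limit function has the maximum $1/8$, attained at $x=3$, whence $b\underline k\sim8\varepsilon$.

Let $N$ be the integer nearest to $\pi/\sqrt\varepsilon$. At $\omega=2\pi/N$, one has $x\to3$, so this frequency eventually belongs to $\Omega$, and
\begin{equation}\label{eq:eight}
b/\gamma(2\pi/N)\sim8\varepsilon .
\end{equation}
Theorem~\ref{thm:bounds} now gives $b\kgl\sim8\varepsilon$, and so
\[
\frac{\kloc}{\kgl}\sim\min\Big(\frac1{2\varepsilon},\frac{R\varepsilon}8\Big)\le\frac{\sqrt R}4 .
\]

\emph{Step 3: conclusion.} The last inequality is an equality for $\varepsilon=2/\sqrt R$, and this choice satisfies \eqref{eq:regime} as $R\to\infty$. By Step~1, every sequence along which the ratio tends to infinity satisfies \eqref{eq:regime}. This proves the first assertion.

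For the second, let $\varepsilon\to0$ and $R\varepsilon^2\to\infty$. Eventually $\kloc=\klin$ and, by \eqref{eq:eight}, $\delta\klin\gamma(2\pi/N)>1$. Apply Proposition~\ref{pro:cycles} with $k=\delta\klin$. \qed

\subsection*{The proof of Proposition~\ref{pro:freq}}

By \eqref{eq:ks}, $b\klin>1$. Choose $0<y_1<y_2<y_3<b$ with $y_2-y_1>1/\klin$. Let $F$ equal $1$ on $[0,y_1]$ and $\varepsilon\in(0,1)$ on $[y_2,\infty)$, with $-\klin<F'\le0$ everywhere. Let $\Phi$ be non-decreasing, equal to $T$ on $[0,y_2]$ and to $T'>T$ on $[y_3,\infty)$. Both functions can be taken smooth.

Consider the periodic response of the plant to the following schedule: an impulse of weight $1$, a pause $T$, an impulse of weight $\varepsilon$, a pause $T'$. At the second impulse, the output is at least $h(T)=b>y_3$. At the first impulse, it tends to zero as $T'\to\infty$, uniformly in $\varepsilon$. Fix $T'$ so that this output is below $y_1$, and fix $\Phi$. The response is then a 2-cycle of the IGO. It is stable because $F$ and $\Phi$ are locally constant at both of its points.

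For $y\le y_2$, inequality \eqref{eq:lin} reads $|F'(y)|<\klin$ and holds. For $y\ge y_2$, its left-hand side is uniformly $O(\varepsilon)$, because $F'(y)=0$ and $X$ is proportional to $F(y)=\varepsilon$. Choose $\varepsilon$ so small that \eqref{eq:lin} holds there too and that $\varepsilon W(1)<y_2$.

The root of $y=W(1)F(y)$ then lies below $y_2$ and gives a 1-cycle of period $T$. It is stable, since $\kloc=\klin$ for $T\ge T_*$. Finally, replacing $F(y)$ and $\Phi(y)$ by $cF(y/c)$ and $\Phi(y/c)$ scales the solutions by $c>0$ and preserves \eqref{eq:lin}. A suitable $c$ gives the prescribed weight $\lambda$. \qed

\end{document}
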